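\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hypothesis}[theorem]{Hypothesis}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\So}{\mathcal{S}_\circ}
\newcommand{\M}{\mathcal{M}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\sh}{\mathrm{sh}}
\newcommand{\dw}{\,\underline{dw}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\ext}{ext}

\title{\textbf{Bounded Linear Inversion Forces Shallowness for Infinite-Width Lipschitz Networks with Affinely Stable Cost}}
\author{Claude}
\date{Autonomous unpublished manuscript}

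\begin{document}
\maketitle

\begin{abstract}
For shallow ReLU networks of infinite width on $\R^d$, the weight measure of least total variation can be chosen linearly in the target, through a filtered Radon transform. Linear reconstruction formulas are also known for deep networks, but they do not compare the total variation cost of their weights with the least possible cost.

We show that efficient linear formulas are a shallow phenomenon. We work in dimension $d\ge2$ and modulo affine functions. Consider any architecture whose output is an integral of subnetworks, with a total variation cost that dominates the Lipschitz constant and is stable under affine changes of the input. If a linear rule produces weights within a factor $\Lambda$ of the least cost, then every representable function is an integral of ridge functions, whose profiles are rescaled sections of the subnetworks, at a cost larger by a factor $O(\Lambda\sqrt d)$. Consequently, no such rule, and no Lipschitz rule, exists for path-norm networks with at least two hidden layers and any non-affine Lipschitz activation, or for maxout networks of rank at least three. For affinely invariant costs we obtain a necessary and sufficient condition for bounded linear inversion. Finally, among all total variation costs that dominate the Lipschitz constant and are invariant under similarities, exactly two, up to a constant factor, have optimal weights that depend linearly on the target: those of shallow ReLU networks and of radial splines with kernel $|x|$.
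\end{abstract}

\section{Introduction}

A network of infinite width is an integral of elementary units against a signed measure. Since Barron's work \cite{barron}, the least total variation of such a measure has served as the complexity of a target function. This quantity is defined by an optimization problem, and one would like to replace the optimization by a formula.

For one hidden layer this is often possible. The ridgelet transform \cite{murata,candes,sonodamurata} is a linear right inverse of the synthesis operator. For ReLU networks on $\R^d$, Ongie et al.\ \cite{ongie} and Parhi and Nowak \cite{parhi} identified the least total variation with the norm of a filtered Radon transform; see also \cite{bartolucci}. Dus \cite{dus} recently isolated the underlying structure. For a class of activations with even regularized spectrum, and for decaying targets, he constructs a \emph{linear isometry} that sends each target to an optimal measure among those with absolutely continuous angular marginal. Optimal weights then have a closed form and obey a superposition principle.

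It is natural to ask how far this structure reaches beyond one hidden layer. Both of its ingredients have deep counterparts. Variation spaces of arbitrary depth were developed by E and Wojtowytsch \cite{ew} and by Nakhleh and Nowak \cite{nakhleh}. Sonoda, Hashimoto, Ishikawa and Ikeda \cite{deepridgelet} constructed ridgelet transforms for deep networks from the action of the affine group on the first layer. Their reconstruction theorem is set in $L^2$, as is the minimum-norm theorem for shallow ridgelet transforms in \cite{ghosts}. In a Hilbert space the solution of least norm is automatically linear. For total variation costs, which govern sampling and sparse approximation, it is not. To our knowledge, it was not known whether a linear formula for a deep architecture can come within even a constant factor of the least cost.

The classical limitations of linear methods \cite{barron,minimax} do not decide this question. They concern finite-dimensional approximation or noisy data, and they already apply to shallow ReLU networks, whose optimal weights \emph{are} linear. Depth separation \cite{ongie} does not decide it either, since a larger function space could have an inversion formula of its own. We prove that this does not happen when the cost is stable under affine changes of the input. The same symmetry that produces deep ridgelet transforms prevents them from being efficient.

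Several of our tools are classical in Banach space theory. Averaging a linear operator over a group to show that it cannot be bounded goes back to Rudin \cite{rudin} and Rosenthal \cite{rosenthal}. The linearization of Lipschitz maps is due to Lindenstrauss \cite{lindenstrauss}. The uniqueness of measures on extreme points in Section \ref{sec:isometric} is a form of Lazar's theorem \cite{lazar}, and one step of Lemma \ref{lem:concentration} is a variant of Mautner's argument \cite{mautner}. The main new step combines an anisotropic blow-up with an average over a solvable group. It turns a bounded inversion into one that uses ridge functions only.

\paragraph{Contributions.}
Throughout, $d\ge2$ and affine functions are free. An architecture is described by the convex set $K$ of the functions it represents at cost at most one, and these are assumed $1$-Lipschitz. We write $\|f\|_K$ for the least cost of $f$. We write $\|f\|_\sh$ for its least cost as an integral of ridge functions whose profiles are rescaled one-dimensional sections of elements of $K$.
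\begin{enumerate}
\item \textbf{Collapse of Depth under Bounded Linear Inversion:} Suppose that the cost is affinely stable with constant $\kappa$ (Hypothesis \ref{hyp:affine}), as path norms are. If a linear formula is within a factor $\Lambda$ of the least cost on smooth decaying targets, then
\[
\|f\|_\sh\le\sqrt{2\pi d}\;\kappa\,\Lambda\,\|f\|_K
\]
for every representable $f$ (Theorem \ref{th:collapse}). There is no further assumption on the depth, the activation or the connectivity.
\begin{itemize}
\item \textit{Deep and maxout networks:} No such formula exists for path-norm networks with two or more hidden layers and a non-affine Lipschitz activation, or for maxout networks of rank at least three. Lipschitz rules and uniformly bounded approximate linear formulas are excluded as well (Corollary \ref{cor:deep}).
\item \textit{Individual targets:} Even without affine stability, every continuous linear formula pays the shallow cost, up to a factor of order $\sqrt d$, on some affine image of \emph{each} target in our test class (Theorem \ref{th:single}).
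\end{itemize}
\item \textbf{A Necessary and Sufficient Condition:} An affinely invariant architecture has a bounded linear inversion if and only if its norm is equivalent to its shallow norm and its one-dimensional profiles have a bounded linear inversion (Theorem \ref{th:iff}).
\item \textbf{Classification of Linear Isometric Inversions:} Up to a constant factor, exactly two similarity-invariant architectures have optimal weights that are linear on their whole function space. They are generated by the ReLU neurons and by the distance functions $|x-y|$. Only the first is affinely invariant (Theorem \ref{th:classification}). Among affinely invariant architectures, the linear isometry therefore characterizes the shallow ReLU space.
\end{enumerate}
We do not treat units that are not Lipschitz, or non-convex costs such as weight decay in deep networks. We do not claim that the factor $\sqrt{2\pi d}$ is sharp.

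\paragraph{Organization of the Paper.}
Section \ref{sec:setting} defines architectures and inversions and computes the shallow norm. Section \ref{sec:blowup} contains the blow-up argument. Section \ref{sec:collapse} deduces the collapse theorem, its consequences and its converse. Section \ref{sec:isometric} proves the classification. Appendix \ref{sec:appendix} states the standard results that we use.

\subsection{Notations and Conventions}
Functions on $\R^n$ are real-valued, and $\widehat u(\xi)=\int u(x)e^{-i\langle\xi,x\rangle}dx$. The uniform probability measure on $\Sph$ is $\underline{dw}$. The finite signed Radon measures on $Y$ form the space $\M(Y)$, with norm $\|\cdot\|_\TV$. An affine map is written $Tx=Ax+t$, and $\|A\|$ is the operator norm.

Our test class is
\[
\So(\R^n)=\{u\in\mathcal S(\R^n)\mid \widehat u\in C_c^\infty(\R^n\setminus\{0\})\},\qquad \So=\So(\R^d).
\]
For a symmetric compact set $E\subset\R^n\setminus\{0\}$, let $\mathcal S_E$ be the Fr\'echet space of those $u$ with $\supp\widehat u\subset E$. A linear map or a seminorm is called \emph{continuous} if it is continuous on each $\mathcal S_E$ in its domain.

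The Radon transform $R_w\phi(t)=\int_{\langle w,x\rangle=t}\phi$ satisfies $\widehat{R_w\phi}(\rho)=\widehat\phi(\rho w)$, so it maps $\So$ into $\So(\R)$. Conversely, let $\psi_w=\sum_j\alpha_j(w)\psi_j$ be a finite sum with $\alpha_j\in C^\infty(\Sph)$ and $\psi_j\in\So(\R)$. Setting $\widehat\phi(\rho w)=\widehat{\psi_w}(\rho)$ shows that
\begin{equation}\label{eq:range}
\psi_{-w}(t)=\psi_w(-t)\ \text{ for all }w,t\quad\Longrightarrow\quad \psi_w=R_w\phi\ \text{ for some }\phi\in\So .
\end{equation}

A Lipschitz function annihilates $\So(\R^n)$ if and only if it is affine. Let $\mathcal L_n$ be the space of Lipschitz functions modulo affine functions, with the weak topology of the pairings $\langle z,\phi\rangle=\int z\phi$, $\phi\in\So(\R^n)$. Let $\mathbb L_n\subset\mathcal L_n$ consist of the classes of $1$-Lipschitz functions. It is a continuous Hausdorff image of the set of $1$-Lipschitz functions vanishing at $0$, which is compact for locally uniform convergence. Hence $\mathbb L_n$ is compact and metrizable, and composition with an affine map, including restriction to a line, is continuous on it. Measures on $\mathbb L_n$ lift to these representatives with the same norm, so our integral representations hold pointwise up to an affine function.

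\section{Architectures, Linear Inversions and the Shallow Norm}\label{sec:setting}

Divide each subnetwork feeding the output layer by its cost, which we assume to be at least its Lipschitz constant. The closed absolutely convex hull of the resulting units is the set of functions of cost at most one. We take this set as the basic object.

\begin{definition}[Architecture and Variation Norm]
An architecture on $\R^n$ is a closed, convex, symmetric set $K\subset\mathbb L_n$ with $K\ne\{0\}$. Its synthesis operator, norm and function space are
\[
S\mu=\int_K z\,d\mu(z),\qquad \|f\|_K=\inf\{\|\mu\|_\TV\mid\mu\in\M(K),\ S\mu=f\},\qquad \mathcal B_K=S\M(K).
\]
\end{definition}

We set $\|f\|_K=\infty$ outside $\mathcal B_K$. The unit ball of this norm is $K$, so the bipolar theorem gives
\begin{equation}\label{eq:dual}
\|f\|_K=\sup\Big\{\langle f,\phi\rangle\ \Big|\ \phi\in\So(\R^n),\ \max_{z\in K}\langle z,\phi\rangle\le1\Big\}.
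\end{equation}
In particular, the triangle inequality holds for weak integrals.

\begin{definition}[Linear Inversion]
A linear inversion for $K$ is a linear map $P:\So(\R^n)\to\M(K)$ with $SPu=u$. It is bounded with constant $\Lambda$ if $\|Pu\|_\TV\le\Lambda\|u\|_K$ for all $u$. The infimum of such constants is denoted by $\Lambda(K)\in[1,\infty]$.
\end{definition}

This definition asks little of $P$. It need only handle targets in $\So$, and it may use every element of $K$ as a unit. Our negative results therefore apply to formulas on larger classes of targets and to any dictionary that generates $K$.

\begin{definition}[Profiles and Shallow Norm]
Let $K$ be an architecture on $\R^d$. Its profile architecture $K_1\subset\mathbb L_1$ is the closed convex hull of the sections
\[
t\mapsto\lambda^{-1}z(x+\lambda tw),\qquad z\in K,\ x\in\R^d,\ w\in\Sph,\ \lambda>0 .
\]
Its shallow architecture $K_\sh\subset\mathbb L_d$ is the closed convex hull of the ridge functions $h(\langle w,\cdot\rangle)$ with $h\in K_1$ and $w\in\Sph$. We write $\|\cdot\|_\sh$ for the norm of $K_\sh$, and $q(\psi)=\max_{h\in K_1}\langle h,\psi\rangle$.
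\end{definition}

A function that is affine on every line is affine, so $K_1\neq\{0\}$. The set $K_1$ is invariant under $h\mapsto|\lambda|^{-1}h(\lambda\cdot+b)$ for $\lambda\ne0$. By \eqref{eq:dual},
\begin{equation}\label{eq:dualsh}
\|f\|_\sh=\sup\Big\{\langle f,\phi\rangle\ \Big|\ \phi\in\So,\ \sup_w q(R_w\phi)\le1\Big\}.
\end{equation}
If this quantity is finite, compactness provides a measure $\nu$ on the pairs $(w,h)$, where $h$ is $1$-Lipschitz, vanishes at $0$ and has its class in $K_1$, such that
\begin{equation}\label{eq:ridgerep}
f(x)=\text{affine}+\int h(\langle w,x\rangle)\,d\nu(w,h),\qquad\|\nu\|_\TV=\|f\|_\sh .
\end{equation}

For an invertible affine map $Tx=Ax+t$ and $p\ge0$, put
\[
\omega_p(T)=(1+\|A\|)\big(1+\|A^{-1}\|(1+|t|)\big)^p .
\]

\begin{hypothesis}[Affine Stability]\label{hyp:affine}
There are $\kappa>0$ and $p\ge0$ such that $\|f\circ T\|_K\le\kappa\,\omega_p(T)\|f\|_K$ for all $f\in\mathcal B_K$ and all invertible affine maps $T$.
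\end{hypothesis}

We call $K$ \emph{affinely invariant} if $\|f\circ T\|_K\le\|A\|\,\|f\|_K$ for all invertible $T$. Then Hypothesis \ref{hyp:affine} holds with $\kappa=1$ and $p=0$. Since $K$ is closed, the inequality extends to singular $A$, and hence $K_\sh\subset K$. We call $K$ \emph{similarity-invariant} if the same inequality holds whenever $A$ is a positive multiple of an orthogonal matrix.

\begin{remark}[Examples]\label{rem:examples}
Hypothesis \ref{hyp:affine} says that the first layer can absorb a change of variables. Since $1+\|A\|+|t|\le\omega_1(T)$, it allows costs that grow linearly in the weights and biases of that layer.
\begin{itemize}
\item \textbf{ReLU with weighted biases.} The units $(\langle w,x\rangle-b)_+/(1+|b|)^p$ correspond to the weighted measures of \cite{dus}. They satisfy the hypothesis with $\kappa=1$, because composition with $T$ multiplies the slope by $|A^\top w|$ and replaces $b$ by $(b-\langle w,t\rangle)/|A^\top w|$.
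\item \textbf{Deep networks with the path norm.} Let $\sigma$ be $1$-Lipschitz and not affine. Put $\mathcal N_0=\{\langle w,\cdot\rangle\mid |w|\le1\}$, and let $\mathcal N_{\ell+1}$ be the absolutely convex hull of
\[
\{\lambda^{-1}\sigma(\lambda v+b)\mid v\in\mathcal N_\ell,\ \lambda>0,\ b\in\R\}.
\]
The closure $K^{\sigma,L}$ of $\mathcal N_L$ in $\mathbb L_d$ describes networks with $L$ hidden layers. This is the construction of \cite{ew,nakhleh}, taken on $\R^d$ and with free biases. By induction $\mathcal N_\ell\circ T\subset\|A\|\mathcal N_\ell+\R$, so $K^{\sigma,L}$ is affinely invariant.
\item \textbf{Maxout networks of rank $r\ge2$.} The units $\max_{j\le r}(\langle w_j,x\rangle-b_j)$ with $|w_j|\le1$ generate an affinely invariant architecture.
\end{itemize}
\end{remark}

The next lemma connects arbitrary Lipschitz functions with the test class. Let $\Gamma=\{\lambda U\mid\lambda>0,\ U\in O(n)\}$, with Haar measure $dB$. For a Lipschitz function $f$ on $\R^n$ and $F\in C_c^\infty(\Gamma)$, put
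\[
f_F=\int_\Gamma F(B)\,f\circ B\,dB .
\]

\begin{lemma}[Smoothing by Similarities]\label{lem:smoothing}
Let $f$ be a Lipschitz function on $\R^n$.
\begin{enumerate}
\item The distribution $\widehat{f_F}$ is smooth on $\R^n\setminus\{0\}$. Hence $\psi*f_F\in\mathcal S_E$ for all $\psi\in\mathcal S_E$.
\item If $0\ne\xi\in\supp\widehat f$, then $\widehat{f_F}(\xi)\ne0$ for some $F$ supported in any prescribed neighborhood of the identity. If $f$ is not affine, then for every $\xi\neq0$ there is an $F$ with $\widehat{f_F}(\xi)\ne0$.
\item If $f$ is not affine, then for each $E$ there are $F_1,\dots,F_m$ and continuous linear maps $u\mapsto\psi_j^u$ of $\mathcal S_E$ into itself such that $u=\sum_j\psi_j^u*f_{F_j}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $f_F\circ B_0=f_{F(\cdot\,B_0^{-1})}$. Differentiating in $B_0$ shows that the family of all $\widehat{f_F}$ is stable under the vector fields $\langle\xi,\nabla\rangle$ and $\xi_i\partial_j-\xi_j\partial_i$. These span the tangent space at every $\xi\ne0$. The $f_F$ have linear growth, so their Fourier transforms have uniformly bounded order. Away from the origin, all derivatives of $\widehat{f_F}$ therefore have bounded order, which proves the first assertion.

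Suppose that $\widehat{f_F}(\xi)=0$ for all $F$ supported in some neighborhood of the identity. The same translation identity shows that, for all $F$ supported in a smaller neighborhood, $\widehat{f_F}$ vanishes on a fixed neighborhood of $\xi$. Letting $F$ run through an approximate identity gives $\xi\notin\supp\widehat f$. If $f$ is not affine, $\supp\widehat f$ contains a nonzero point, and $\Gamma$ acts transitively on $\R^n\setminus\{0\}$. This proves the second assertion.

For the third, choose $F_1,\dots,F_m$ such that $W=\sum_j|\widehat{f_{F_j}}|^2$ is positive on $E$, and set $\widehat{\psi_j^u}=\widehat u\,\overline{\widehat{f_{F_j}}}/W$.
\end{proof}

By the third assertion, Hypothesis \ref{hyp:affine} implies $\So\subset\mathcal B_K$. Likewise, $\|\cdot\|_{K_1}$ is always finite and continuous on $\So(\R)$. We can now compute the shallow norm. For ReLU profiles, the following is the formula of \cite{ongie,parhi}.

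\begin{proposition}[Closed Form of the Shallow Norm]\label{prop:closedform}
For $u\in\So$, define $H_wu\in\So(\R)$ by
\[
\widehat{H_wu}(\rho)=\frac{|\Sph|}{2(2\pi)^{d-1}}|\rho|^{d-1}\widehat u(\rho w).
\]
Then $u(x)=\int H_wu(\langle w,x\rangle)\dw$ and $\|u\|_\sh=\int\|H_wu\|_{K_1}\dw$.
\end{proposition}

\begin{proof}
The first identity is Fourier inversion in polar coordinates, and it gives the inequality $\le$ in the second.

Let $\varepsilon>0$. The map $w\mapsto H_wu$ is continuous for $\|\cdot\|_{K_1}$. By \eqref{eq:dual} and a smooth partition of unity, there is a finite sum $\psi_w=\sum_j\alpha_j(w)\psi_j$ with
\[
q(\psi_w)\le1,\qquad\langle H_wu,\psi_w\rangle\ge\|H_wu\|_{K_1}-\varepsilon .
\]
Since $H_{-w}u(t)=H_wu(-t)$ and $K_1$ is invariant under reflection, both properties survive the replacement of $\psi_w(t)$ by $\frac12(\psi_w(t)+\psi_{-w}(-t))$. By \eqref{eq:range}, we may thus assume $\psi_w=R_w\phi$. Then $\|u\|_\sh\ge\langle u,\phi\rangle=\int\langle H_wu,\psi_w\rangle\dw$, which gives the reverse inequality.
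\end{proof}

\section{Anisotropic Blow-Up and the Equivariant Inversion}\label{sec:blowup}

For an affine map $T$, write $T_{B,y}x=B(Tx-y)$. Then
\begin{equation}\label{eq:superposition}
(\psi*f_F)\circ T=\int_\Gamma\int_{\R^d}F(B)\psi(y)\,f\circ T_{B,y}\,dy\,dB .
\end{equation}
In this section $K$ is an arbitrary architecture on $\R^d$. We make the following assumption, which will be verified in two different situations in Section \ref{sec:collapse}.

\begin{hypothesis}[Controlled Target]\label{hyp:control}
The map $P$ is a linear inversion for $K$, the function $f$ is Lipschitz and not affine, and there are $C,p\ge0$ such that
\[
\big\|P\big((\psi*f_F)\circ T\big)\big\|_\TV\le C\int_\Gamma\int_{\R^d}|F(B)|\,|\psi(y)|\,\omega_p(T_{B,y})\,dy\,dB
\]
for all $F\in C_c^\infty(\Gamma)$, all $\psi\in\So$ and all invertible affine maps $T$.
\end{hypothesis}

Fix $e\in\Sph$ and orthonormal coordinates $x=(x',x_d)$ with $x_d=\langle e,x\rangle$. Let $V=V_e$ be the space of those $u\in\So$ for which $\supp\widehat u$ avoids the hyperplane $\xi_d=0$. Let $G$ be the group of the maps
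\[
g(x)=\big(ax'+t',\ x_d+\langle s,x'\rangle+t_d\big),\qquad a>0,\quad s,t'\in\R^{d-1},\quad t_d\in\R .
\]
Its linear parts are triangular, so $G$ is solvable. It acts on $V$ on the right by $u^g=u\circ g$, and this action commutes with $\partial_d$. We single out the elements
\[
\theta_t(x)=(x'+t,x_d),\qquad\tau_a(x)=(ax',x_d),\qquad\gamma_s(x)=(x',x_d+\langle s,x'\rangle).
\]
The blow-up is performed with the maps $D_M(x)=(\sqrt M\,x',Mx_d)$, where $M\ge1$ is an integer.

\subsection{Construction of the Equivariant Inversion}

Costs are not uniformly bounded along the orbits of $G$, so $P$ cannot be averaged directly. After the blow-up they are.

\begin{lemma}[Invariant Seminorm]\label{lem:seminorm}
The formula
\[
N(u)=\sup_{g\in G}\ \limsup_{M\to\infty}M^{-1}\|P(u\circ g\circ D_M)\|_\TV
\]
defines a finite, continuous, $G$-invariant seminorm on $V$. For $\psi\in V$ and $F\in C_c^\infty(\Gamma)$,
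\begin{equation}\label{eq:Nbound}
N(\psi*f_F)\le C\,\|\psi\|_{L^1}\int_\Gamma|F(B)|\,\|B\|\,dB .
\end{equation}
\end{lemma}

\begin{proof}
We have $\|D_M\|=M$, $\|D_M^{-1}\|=M^{-1/2}$ and $M^{-1}D_M\to e\otimes e$. For every invertible $Tx=Ax+t$, it follows that
\[
M^{-1}\omega_p(T\circ D_M)\le\omega_p(T),\qquad\lim_{M\to\infty}M^{-1}\omega_p(T\circ D_M)=|Ae| .
\]
Apply Hypothesis \ref{hyp:control} to $g\circ D_M$, and note that $(g\circ D_M)_{B,y}=g_{B,y}\circ D_M$. The linear part of $g$ fixes $e$, so that of $g_{B,y}$ sends $e$ to a vector of length $\|B\|$. Moreover, $\omega_p(g_{B,y})$ grows polynomially in $y$, uniformly for $B\in\supp F$. Dominated convergence gives \eqref{eq:Nbound}.

Finiteness and continuity now follow from Lemma \ref{lem:smoothing}(3). Invariance holds by definition.
\end{proof}

We next describe the space in which the rescaled units live. Each $\phi\in V$ has a unique primitive $\partial_d^{-1}\phi$ in $V$, and $|\phi|_V=\|\partial_d^{-1}\phi\|_{L^1}$ makes $V$ a separable normed space. Consider the Lipschitz functions $z$ on $\R^d$, with any Lipschitz constant, all of whose sections $z(x',\cdot)$ are $1$-Lipschitz and have their class in $K_1$. They satisfy $|\langle z,\phi\rangle|\le|\phi|_V$. Let $Z$ be their weak-$*$ closure in the dual of $(V,|\cdot|_V)$. It is compact and metrizable.

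Composition with $g\in G$ preserves this class of functions. It extends to $Z$ by
\[
\langle\zeta^g,\phi\rangle=a^{1-d}\langle\zeta,\phi\circ g^{-1}\rangle .
\]
The action is jointly continuous, because $g\mapsto a^{1-d}\phi\circ g^{-1}$ is continuous for $|\cdot|_V$. For $\mu\in\M(Z)$, let $\mu^g$ be the image of $\mu$ under $\zeta\mapsto\zeta^g$.

\begin{lemma}[Equivariant Inversion]\label{lem:equivariant}
There is a linear map $Q:V\to\M(Z)$ such that, for all $u,\phi\in V$ and $g\in G$,
\[
\|Qu\|_\TV\le N(u),\qquad Q(u^g)=(Qu)^g,\qquad\int_Z\langle\zeta,\phi\rangle\,d(Qu)(\zeta)=\langle u,\phi\rangle .
\]
\end{lemma}

\begin{proof}
By the definition of $K_1$, the map $j_M(z)=M\,z\circ D_M^{-1}$ sends $K$ continuously into $Z$. Put
\[
Q_Mu=M^{-1}(j_M)_*P(u\circ D_M).
\]
This measure satisfies the third identity, and $\limsup_M\|Q_Mu\|_\TV\le N(u)$. Let $Q_\infty u$ be its weak-$*$ limit along a fixed free ultrafilter on the integers. Then $Q_\infty$ is linear and has the first and third properties.

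For each $g\in G$, the map $u\mapsto(Q_\infty u^g)^{g^{-1}}$ also has these two properties. Let $\mathfrak m$ be a left-invariant mean on the discrete group $G$ (Theorem \ref{th:mean}), and set
\[
Qu=\mathfrak m_g\big[(Q_\infty u^g)^{g^{-1}}\big].
\]
Both properties pass to $Q$. For $g_0\in G$, left invariance gives
\[
Q(u^{g_0})=\mathfrak m_g\big[(Q_\infty u^{g_0g})^{g^{-1}}\big]=\mathfrak m_g\big[(Q_\infty u^{g})^{g^{-1}g_0}\big]=(Qu)^{g_0}.\qedhere
\]
\end{proof}

\subsection{Concentration on Ridge Functions}

For $\phi\in V$, put
\[
q_e(\phi)=\sup_{\langle w,e\rangle\ne0}\frac{q(R_w\phi)}{|\langle w,e\rangle|},\qquad Z_{\mathrm{ridge}}=\{\zeta\in Z\mid|\langle\zeta,\phi\rangle|\le q_e(\phi)\ \text{ for all }\phi\in V\}.
\]
The set $Z_{\mathrm{ridge}}$ is closed. The next lemma is the central step of the paper.

\begin{lemma}[Concentration of the Equivariant Inversion]\label{lem:concentration}
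For every $u\in V$, the measure $Qu$ is supported in $Z_{\mathrm{ridge}}$. Consequently,
\begin{equation}\label{eq:key}
|\langle u,\phi\rangle|\le N(u)\,q_e(\phi)\qquad\text{for all }u,\phi\in V .
\end{equation}
\end{lemma}

\begin{proof}
Fix $h\in\So(\R)$. For $\beta\in C_c^\infty(\R^{d-1})$, define
\begin{equation}\label{eq:ubeta}
u_\beta(x)=\int\beta(s)\,h(x_d+\langle s,x'\rangle)\,ds,\qquad\widehat{u_\beta}(\xi)=(2\pi)^{d-1}|\xi_d|^{1-d}\beta(\xi'/\xi_d)\,\widehat h(\xi_d).
\end{equation}
Then $u_\beta\in V$. With $\beta_a=a^{1-d}\beta(\cdot/a)$, we have $u_\beta^{\tau_a}=u_{\beta_a}$ and $u_\beta^{\gamma_s}=u_{\beta(\cdot-s)}$.

\paragraph{Step 1: The measure attached to a single ridge function.}
Fix a nonnegative $\eta\in C_c^\infty(\R^{d-1})$ of integral one. The measures $\nu_a=Qu_{\eta_a}=(Qu_\eta)^{\tau_a}$ all have the same norm. Let $\nu$ be a weak-$*$ limit point as $a\to0$.

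The integral $u_{\beta*\eta_a}=\int\beta(s)u_{\eta_a}^{\gamma_s}ds$ converges in some $\mathcal S_E\subset V$. Since $Q$ is continuous and equivariant,
\[
Qu_{\beta*\eta_a}=\int\beta(s)\,\nu_a^{\gamma_s}\,ds .
\]
As $a\to0$, the left side tends to $Qu_\beta$ in norm. Testing the right side against $\Phi\in C(Z)$ amounts to testing $\nu_a$ against the continuous function $\zeta\mapsto\int\beta(s)\Phi(\zeta^{\gamma_s})ds$. Hence, in the weak-$*$ sense,
\begin{equation}\label{eq:Qbeta}
Qu_\beta=\int\beta(s)\,\nu^{\gamma_s}\,ds .
\end{equation}
Taking $\beta=\eta_a$ in \eqref{eq:Qbeta} shows that the whole family $\nu_a$ converges to $\nu$ as $a\to0$.

\paragraph{Step 2: Invariance of $\nu$.}
For $c>0$, we have $\nu^{\tau_c}=\lim_{a\to0}\nu_{ac}=\nu$. Moreover $\tau_a\theta_t=\theta_{at}\tau_a$, so
\[
\|\nu_a^{\theta_t}-\nu_a\|_\TV=\big\|Q\big(u_\eta^{\theta_{at}}-u_\eta\big)\big\|_\TV\longrightarrow0\qquad(a\to0).
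\]
Thus $\nu$, and with it $|\nu|$, is invariant under all $\tau_a$ and all $\theta_t$.

\paragraph{Step 3: The support of $\nu$ does not depend on $x'$.}
Let $\phi\in V$ satisfy $R_e\phi=0$, and put $k=\partial_d^{-1}\phi$. Then $\int k(x',x_d)\,dx'=0$ for every $x_d$.

Let $\zeta\in Z$. By the Hahn--Banach theorem, there is a Borel function $v$ with $|v|\le1$ such that $\langle\zeta,\varphi\rangle=\int v\,\partial_d^{-1}\varphi$ for all $\varphi\in V$. Therefore
\[
\langle\zeta^{\theta_t\tau_a},\phi\rangle=\int v(t+ax',x_d)\,k(x)\,dx=\int\big[v(t+ax',x_d)-v(t,x_d)\big]k(x)\,dx .
\]
Translations are continuous in $L^1_{\mathrm{loc}}(\R^{d-1})$. By dominated convergence,
\[
\int_{[0,1]^{d-1}}|\langle\zeta^{\theta_t\tau_a},\phi\rangle|\,dt\longrightarrow0\qquad(a\to0).
\]
This integral is at most $|\phi|_V$. Step 2 and a second use of dominated convergence give
\[
\int_Z|\langle\zeta,\phi\rangle|\,d|\nu|(\zeta)=\int_Z\int_{[0,1]^{d-1}}|\langle\zeta^{\theta_t\tau_a},\phi\rangle|\,dt\,d|\nu|(\zeta)\longrightarrow0 .
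\]
The left side does not depend on $a$, so it vanishes. Hence every $\zeta\in\supp\nu$ annihilates every $\phi\in V$ with $R_e\phi=0$.

\paragraph{Step 4: Identification of the profiles.}
Choose $\chi\ge0$ on $\R^{d-1}$, of integral one, with $\widehat\chi\in C_c^\infty(\R^{d-1})$. The inequality $|\langle\zeta,\chi\otimes\psi\rangle|\le q(\psi)$, for $\psi\in\So(\R)$, holds for the functions that generate $Z$, and hence on all of $Z$. If $\zeta\in\supp\nu$ and $\phi\in V$, Step 3 yields
\[
|\langle\zeta,\phi\rangle|=|\langle\zeta,\chi\otimes R_e\phi\rangle|\le q(R_e\phi).
\]
Apply this to $\phi\circ\gamma_{-s}$, and put $w=(s,1)/\sqrt{1+|s|^2}$. By the scale invariance of $K_1$,
\[
|\langle\zeta^{\gamma_s},\phi\rangle|\le\max_{h_1\in K_1}\int h_1(x_d+\langle s,x'\rangle)\,\phi(x)\,dx=\frac{q(R_w\phi)}{\langle w,e\rangle}\le q_e(\phi).
\]
Thus each $\nu^{\gamma_s}$ is supported in $Z_{\mathrm{ridge}}$. By \eqref{eq:Qbeta}, so is $Qu_\beta$.

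\paragraph{Step 5: Density.}
A real function $u\in V$ is determined by $(s,\rho)\mapsto\rho^{d-1}\widehat u(\rho s,\rho)$, which lies in $C_c^\infty(\R^{d-1}\times(0,\infty))$. Such a function is a $C^\infty$ limit of finite sums of products $\beta(s)\widehat h(\rho)$, with $\beta$ real and with supports in a fixed compact set. By \eqref{eq:ubeta}, $u$ is then a limit in some $\mathcal S_E\subset V$ of finite sums of functions $u_\beta$, with various $h$. Since $Q$ is continuous, $Qu$ is supported in $Z_{\mathrm{ridge}}$. Inequality \eqref{eq:key} follows from Lemma \ref{lem:equivariant}.
\end{proof}

It remains to return to $f$ and to combine the directions $e$.

\begin{proposition}[Controlled Targets Are Shallow]\label{prop:main}
Under Hypothesis \ref{hyp:control}, $\|f\|_\sh\le\sqrt{2\pi d}\;C$.
\end{proposition}

\begin{proof}
Let $\phi\in V_e$ and $\varepsilon>0$. Lemma \ref{lem:cutoff} provides an even $\psi\in V_e$ with $\widehat\psi=1$ on $\supp\widehat\phi$ and $\|\psi\|_{L^1}\le2+\varepsilon$. Then $\langle\psi*f_F,\phi\rangle=\langle f_F,\phi\rangle$. Apply \eqref{eq:key} and \eqref{eq:Nbound}, let $F\ge0$ run through an approximate identity, and let $\varepsilon\to0$. We obtain
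\begin{equation}\label{eq:onedirection}
|\langle f,\phi\rangle|\le2C\,q_e(\phi)\qquad\text{for all }e\in\Sph,\ \phi\in V_e .
\end{equation}

Now let $\phi\in\So$ satisfy $\sup_wq(R_w\phi)\le1$. Let $\alpha$ be smooth and even on $[-1,1]$, vanishing near $0$, with $0\le\alpha(r)\le|r|$. Define $\phi_e\in V_e$ by
\[
\widehat{\phi_e}(\xi)=\alpha\big(\langle e,\xi\rangle/|\xi|\big)\,\widehat\phi(\xi).
\]
Then $R_w\phi_e=\alpha(\langle e,w\rangle)R_w\phi$, so $q_e(\phi_e)\le1$. Also $\int\phi_e\,\underline{de}=c_\alpha\phi$, where $c_\alpha=\int\alpha(w_1)\dw$. Integrating \eqref{eq:onedirection} gives $c_\alpha|\langle f,\phi\rangle|\le2C$.

We may take $c_\alpha$ arbitrarily close to $\int|w_1|\dw$. For a standard Gaussian vector $X$ in $\R^d$, this integral equals $\mathbb E|X_1|/\mathbb E|X|\ge\sqrt{2/(\pi d)}$. Hence $|\langle f,\phi\rangle|\le\sqrt{2\pi d}\,C$, and \eqref{eq:dualsh} concludes the proof.
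\end{proof}

\section{Collapse of Depth under Linear Inversion}\label{sec:collapse}

The shallow norm always satisfies $\|f\circ T\|_\sh\le\|A\|\,\|f\|_\sh$. Our first theorem says that no continuous linear formula improves much on this bound along the whole affine orbit of any target.

\begin{theorem}[Lower Bound for Each Target]\label{th:single}
Let $K$ be any architecture on $\R^d$, and let $P$ be a continuous linear inversion for $K$. For every $f\in\So$ and every $p\ge0$,
\[
\sup_T\frac{\|P(f\circ T)\|_\TV}{\omega_p(T)}\ \ge\ \frac{\|f\|_\sh}{\sqrt{2\pi d}}\ =\ \frac1{\sqrt{2\pi d}}\int_{\Sph}\|H_wf\|_{K_1}\dw ,
\]
where $T$ ranges over the invertible affine maps.
\end{theorem}

\begin{proof}
We may assume that $f\ne0$ and that the supremum $C$ is finite. The integral \eqref{eq:superposition} converges in some $\mathcal S_E$, on which $u\mapsto\|Pu\|_\TV$ is a continuous seminorm. Hence Hypothesis \ref{hyp:control} holds, and Propositions \ref{prop:main} and \ref{prop:closedform} apply.
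\end{proof}

\begin{theorem}[Collapse Theorem]\label{th:collapse}
Let $K$ be an architecture on $\R^d$ satisfying Hypothesis \ref{hyp:affine}. If $K$ has a bounded linear inversion with constant $\Lambda$, then
\[
\|f\|_\sh\le\sqrt{2\pi d}\;\kappa\,\Lambda\,\|f\|_K\qquad\text{for all }f\in\mathcal B_K .
\]
In particular, every $f\in\mathcal B_K$ has a ridge representation \eqref{eq:ridgerep}.
\end{theorem}

\begin{proof}
Let $f\in\mathcal B_K$ be non-affine. By \eqref{eq:superposition}, \eqref{eq:dual} and Hypothesis \ref{hyp:affine},
\[
\|(\psi*f_F)\circ T\|_K\le\kappa\|f\|_K\int_\Gamma\int_{\R^d}|F(B)|\,|\psi(y)|\,\omega_p(T_{B,y})\,dy\,dB .
\]
Hence Hypothesis \ref{hyp:control} holds with $C=\kappa\Lambda\|f\|_K$, and Proposition \ref{prop:main} applies.
\end{proof}

\subsection{Consequences for Deep and Maxout Networks}

Neither linearity nor exactness is essential in Theorem \ref{th:collapse}.

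\begin{lemma}[Lipschitz and Approximate Rules]\label{lem:linearize}
Let $K$ satisfy Hypothesis \ref{hyp:affine}. Each of the following conditions implies $\Lambda(K)\le\Lambda$.
\begin{enumerate}
\item There are a map $\Psi:\So\to\M(K)$ and a constant $c\ge0$ such that $S\Psi(u)=u$ and $\|\Psi(u)-\Psi(v)\|_\TV\le\Lambda\|u-v\|_K+c$ for all $u,v$.
\item There are linear maps $P_n:\So\to\M(K)$ such that $\|P_nu\|_\TV\le\Lambda\|u\|_K$ and $SP_nu\to u$ in $\mathcal L_d$ for all $u$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the first case, let $\mathfrak m$ be an invariant mean on the additive group $\So$, and put $Pu=\mathfrak m_v[\Psi(v+u)-\Psi(v)]$. Then $SPu=u$ and $\|Pu\|_\TV\le\Lambda\|u\|_K+c$. Invariance of the mean makes $P$ additive. Applying the bound to $nu$ and letting $n\to\infty$ removes $c$. A bounded additive map is linear.

In the second case, let $Pu$ be the weak-$*$ limit of $P_nu$ along a free ultrafilter.
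\end{proof}

\begin{corollary}[No Efficient Formula for Deep or Maxout Networks]\label{cor:deep}
Let $d\ge2$. Then $\Lambda(K)=\infty$, and no rule as in Lemma \ref{lem:linearize} exists, in each of the following cases.
\begin{enumerate}
\item $K=K^{\sigma,L}$, where $L\ge2$ and $\sigma$ is any non-affine $1$-Lipschitz activation.
\item $K$ satisfies Hypothesis \ref{hyp:affine} and $\max(0,x_1,x_2)\in\mathcal B_K$. This includes maxout networks of rank $r\ge3$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem \ref{th:collapse}, it suffices to show that $\sup_{f\in K}\|f\|_\sh=\infty$.

\paragraph{Step 1: Deep networks contain thin spherical fronts.}
Let $\overline{\mathcal N}_\ell$ be the closure of $\mathcal N_\ell+\R$ for locally uniform convergence. We claim that, for $\ell\ge1$, it contains a positive multiple of every $u\in\So$. This set is closed, convex, symmetric and invariant under $z\mapsto z\circ T/\|A\|$. By Lemma \ref{lem:smoothing}(3), it therefore suffices to find one non-affine element.

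For $\ell=1$, take $\sigma(x_1)$. If the claim holds for $\ell$, take $0\neq u\in\So\cap\overline{\mathcal N}_\ell$. For suitable $\lambda$ and $b$, the function $\lambda^{-1}\sigma(\lambda u+b)\in\overline{\mathcal N}_{\ell+1}$ is bounded and not constant, hence not affine. This proves the claim.

Since $L\geq 2$, the set $\overline{\mathcal N}_{L-1}$ contains a nonzero radial function $u(x)=u_0(|x|)$ in $\So$. Choose $r_0>0$ with $u_0'(r_0)\ne0$. For all $\lambda>0$, the function
\[
f_\lambda(x)=m_\lambda(|x|),\qquad m_\lambda(r)=\lambda^{-1}\sigma\big(\lambda(u_0(r)-u_0(r_0))\big),
\]
belongs to $K^{\sigma,L}$.

\paragraph{Step 2: Spherical means of ridge functions are regular.}
Let $\varpi\in L^1(\R)$ be the density of $w_1$ under $\underline{dw}$, which exists because $d\ge2$. If $h$ is $1$-Lipschitz, the mean of a ridge function with profile $h$ over the sphere of radius $r>0$ is $\int h(rs)\varpi(s)\,ds$. Its derivative in $r$ is
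\[
\int h'(t)\,k_r(t)\,dt,\qquad k_r(t)=tr^{-2}\varpi(t/r),
\]
and $r\mapsto k_r$ is continuous from $(0,\infty)$ into $L^1(\R)$. Affine functions have constant spherical means.

Suppose that $\sup_\lambda\|f_\lambda\|_\sh<\infty$. By \eqref{eq:ridgerep}, the functions $m_\lambda$ are then $C^1$, and their derivatives are equicontinuous at $r_0$. For each fixed $t$, as $\lambda\to\infty$,
\[
\lambda\big(m_\lambda(r_0+t/\lambda)-m_\lambda(r_0)\big)=t\,m_\lambda'(r_0)+o(1).
\]
The left side tends to $\sigma(u_0'(r_0)t)-\sigma(0)$, which must therefore be linear in $t$. This contradicts the assumption on $\sigma$ and settles the first case.

\paragraph{Step 3: The maximum of three linear functions.}
Suppose that $f=\max(0,x_1,x_2)$ has a representation \eqref{eq:ridgerep}. Its odd part $f_o$ then has one with odd profiles and a linear remainder. For an odd $1$-Lipschitz function $h$, for $t\ne0$ and $R>1$, we have
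\[
\frac1{\log R}\int_1^R\frac{h(\lambda t)}{\lambda^2}\,d\lambda=\frac t{\log R}\int_{|t|}^{R|t|}\frac{h(\lambda)}{\lambda^2}\,d\lambda .
\]
Since $|h(\lambda)|\le\lambda$, replacing the last limits of integration by $1$ and $R$ changes the value by at most $2|t|\,\big|\log|t|\big|/\log R$. After this replacement the expression is linear in $t$.

The same averaging leaves the homogeneous function $f_o$ unchanged. Letting $R\to\infty$ shows that $f_o$ is a pointwise limit of linear functions, so it is linear. But $f_o$ takes the value $\frac12$ at each of $(x_1,x_2)=(1,0)$, $(0,1)$ and $(1,1)$. Hence $\|f\|_\sh=\infty$.
\end{proof}

The first case covers ReLU, ELU, GELU, SiLU, Softplus, the sigmoid and $\tanh$, after division by their Lipschitz constants. It applies to every linear right inverse of the synthesis operator. In particular, no choice of analyzing functions in a scalar deep ridgelet transform \cite{deepridgelet} produces weights within a constant factor of the least path norm.

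\subsection{A Necessary and Sufficient Condition}

For an affinely invariant architecture, define the depth gap $\Delta(K)=\sup_{f\in K}\|f\|_\sh\in[1,\infty]$.

\begin{theorem}[Characterization of Bounded Linear Inversion]\label{th:iff}
If $K$ is an affinely invariant architecture on $\R^d$, then
\[
\max\Big\{\Lambda(K_1),\ \frac{\Delta(K)}{\sqrt{2\pi d}}\Big\}\ \le\ \Lambda(K)\ \le\ \Delta(K)\,\Lambda(K_1).
\]
Thus $K$ has a bounded linear inversion if and only if $\|\cdot\|_K$ is equivalent to $\|\cdot\|_\sh$ and $K_1$ has a bounded linear inversion.
\end{theorem}

\begin{proof}
The bound $\Delta(K)\le\sqrt{2\pi d}\,\Lambda(K)$ is Theorem \ref{th:collapse}.

Let $P$ be an inversion for $K$ with constant $\Lambda$. Fix a smooth probability density $\beta$ supported in $\{|s|\le\varepsilon\}$. Formula \eqref{eq:ubeta} defines a linear map $h\mapsto u_\beta$ from $\So(\R)$ to $\So$. It satisfies $u_\beta(0,\cdot)=h$ and, since $K_\sh\subset K$, also $\|u_\beta\|_K\le\sqrt{1+\varepsilon^2}\,\|h\|_{K_1}$. Push $Pu_\beta$ forward under the restriction $z\mapsto z(0,\cdot)$. This gives an inversion for $K_1$ with constant $\sqrt{1+\varepsilon^2}\,\Lambda$. Hence $\Lambda(K_1)\le\Lambda(K)$.

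Finally, let $P_1$ be an inversion for $K_1$ with constant $\Lambda_1$. Put $\iota_wh=h(\langle w,\cdot\rangle)\in K$ and
\[
Pu=\int_{\Sph}(\iota_w)_*P_1(H_wu)\dw .
\]
The integrand is weak-$*$ continuous. By Proposition \ref{prop:closedform}, $SPu=u$ and $\|Pu\|_\TV\le\Lambda_1\|u\|_\sh\le\Lambda_1\Delta(K)\|u\|_K$.
\end{proof}

\section{Classification of Linear Isometric Inversions}\label{sec:isometric}

We now ask for exactly optimal weights, and we require invariance under similarities only. A \emph{linear isometric inversion} is a linear map $P:\mathcal B_K\to\M(K)$, defined on the whole function space, such that $SPf=f$ and $\|Pf\|_\TV=\|f\|_K$.

Let $K_{\mathrm{ReLU}}$ and $K_{\mathrm{rad}}$ be the closed absolutely convex hulls in $\mathbb L_d$ of
\[
\{|\langle w,\cdot\rangle-b|\ :\ w\in\Sph,\ b\in\R\}\qquad\text{and}\qquad\{|\cdot-y|\ :\ y\in\R^d\}.
\]
Since $|t|=2t_+-t$, the first is the shallow ReLU architecture. The second is generated by Duchon's radial splines with kernel $|x|$ \cite{duchon}. The sufficiency part of the next theorem is known; see \cite{ongie,parhi,bartolucci} for ReLU and \cite{ufw} for splines. The necessity part is the new statement.

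\begin{theorem}[The Two Architectures with Linear Optimal Weights]\label{th:classification}
Let $K$ be a similarity-invariant architecture on $\R^d$, $d\ge2$. Then $K$ has a linear isometric inversion if and only if $K=cK_{\mathrm{ReLU}}$ or $K=cK_{\mathrm{rad}}$ for some $c>0$. If $K$ is affinely invariant, only the first case occurs.
\end{theorem}

\begin{proof}
Assume first that $P$ exists. For $\mu\in\M(K)$, let $\check\mu$ be its image under $z\mapsto-z$. We call $\mu$ even if $\check\mu=\mu$. An even measure satisfies $S\mu=0$.

\paragraph{Step 1: Null measures on extreme points are even.}
Let $\mu$ be carried by $\ext K$, with $S\mu=0$. The map $\varphi\mapsto PS(\varphi|\mu|)$ is a contraction from $L^1(|\mu|)$ to $\M(K)$. By Theorem \ref{th:kernel},
\[
PS(\varphi|\mu|)=\int\varphi(z)\,\nu_z\,d|\mu|(z),\qquad\|\nu_z\|_\TV\le1 .
\]
Apply $S$ and test against a countable separating subset of $\So$. This shows that $S\nu_z=z$ for $|\mu|$-almost every $z$.

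For such a $z$, the positive measure $\nu_z^++(\nu_z^-)^\vee$ has mass at most one and represents $z$. Placing the missing mass at $0$ gives a probability measure with barycenter $z$. Since $z$ is a nonzero extreme point, Theorem \ref{th:extreme} yields $\nu_z^++(\nu_z^-)^\vee=\delta_z$. Thus $\nu_z-\check\nu_z=\delta_z-\delta_{-z}$. Taking $\varphi=d\mu/d|\mu|$, we obtain
\[
\mu-\check\mu=PS\mu-(PS\mu)^\vee=0 .
\]

\paragraph{Step 2: Disjoint orbits have disjoint spectra.}
For $z\in\ext K$, $B\in\Gamma$ and $y\in\R^d$, the function $z_{B,y}=\|B\|^{-1}z(B(\cdot-y))$ is again an extreme point. For an open set $W\subset\Gamma$, let
\[
O(z,W)=\{\pm z_{B,y}\mid B\in W,\ y\in\R^d\}.
\]
This set is symmetric and $\sigma$-compact. Let $z_1,z_2\in\ext K$, let $F_1,F_2\in C_c^\infty(W)$, and put $f_i=(z_i)_{F_i}$. We claim that
\begin{equation}\label{eq:disjoint}
O(z_1,W)\cap O(z_2,W)=\emptyset\quad\Longrightarrow\quad\widehat{f_1}\,\widehat{f_2}=0\ \text{ on }\R^d\setminus\{0\}.
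\end{equation}

Take $\psi\in\So$ and put $u_i=\psi*f_i\in\So$. Let $\mu_1$ be the image of $\|B\|F_1(B)u_2(y)\,dB\,dy$ under $(B,y)\mapsto(z_1)_{B,y}$. Define $\mu_2$ by exchanging the indices. Then $S\mu_1=u_2*f_1$ and $S\mu_2=u_1*f_2$, and both have Fourier transform $\widehat\psi\,\widehat{f_1}\,\widehat{f_2}$.

By Step 1, $\mu_1-\mu_2$ is even. Its restriction to the symmetric set $O(z_1,W)$ is $\mu_1$, which is therefore even too. Hence $\widehat\psi\,\widehat{f_1}\,\widehat{f_2}=0$, and \eqref{eq:disjoint} follows.

\paragraph{Step 3: The spectrum determines the stabilizer.}
Fix $z\in\ext K$, and let $\Sigma=\supp\widehat z\setminus\{0\}$. This set is nonempty and symmetric. Let $\widetilde J$ be the closed group of the maps $Tx=Ax+t$, $A\in\Gamma$, such that
\[
\|A\|^{-1}z\circ T=\epsilon(T)\,z\quad\text{in }\mathcal L_d,\qquad\epsilon(T)\in\{-1,1\}.
\]
The sign $\epsilon$ is a homomorphism. Let $J\subset\Gamma$ be the group of linear parts of $\widetilde J$, and let $\mathcal T\subset\R^d$ be its subgroup of translations. Every $A\in\overline J$ satisfies $A^\top\Sigma=\Sigma$. Conversely,
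\begin{equation}\label{eq:stabilizer}
A\in\Gamma,\quad A^\top\Sigma\cap\Sigma\ne\emptyset\quad\Longrightarrow\quad A\in\overline J .
\end{equation}

Indeed, if $A\notin\overline J$, there is an open neighborhood $W$ of the identity with $AWW^{-1}\cap J=\emptyset$. Put $z_2=\|A\|^{-1}z\circ A$. An equality $(z_2)_{B',y'}=\pm z_{B,y}$ would imply $AB'B^{-1}\in J$, so $O(z,W)$ and $O(z_2,W)$ are disjoint. Away from the origin, $\widehat{z_2}$ has support $A^\top\Sigma$. A point of $A^\top\Sigma\cap\Sigma$ would then contradict \eqref{eq:disjoint}, by Lemma \ref{lem:smoothing}(2).

\paragraph{Step 4: The spectrum has no gaps.}
We claim that
\begin{equation}\label{eq:nogap}
\Sigma=\{\xi\ne0\mid e^{i\langle\xi,t\rangle}=\epsilon(t)\ \text{ for all }t\in\mathcal T\}.
\end{equation}
The inclusion $\subset$ holds because $(e^{i\langle\xi,t\rangle}-\epsilon(t))\widehat z$ vanishes away from the origin.

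Suppose that $\xi$ belongs to the right side but not to $\Sigma$. Choose $\psi\in\So$ with $\widehat\psi(\xi)=1$ and $\supp\widehat\psi\cap\Sigma=\emptyset$. Let $\mu$ be the image of $\psi(y)\,dy$ under $y\mapsto z(\cdot-y)$. Then $S\mu=\psi*z=0$, so $\mu$ is even by Step 1.

By the choice of $\xi$, the formula $\Phi(\pm z(\cdot-y))=\pm e^{-i\langle\xi,y\rangle}$ gives a well-defined, odd, bounded function on the signed translates of $z$. It is continuous on each compact piece $|y|\le n$, hence Borel. Therefore $0=\int\Phi\,d\mu=\widehat\psi(\xi)=1$, which is absurd.

\paragraph{Step 5: Identification of the extreme points.}
By \eqref{eq:nogap}, $\xi\in\Sigma$ implies $3\xi,5\xi\in\Sigma$. By \eqref{eq:stabilizer}, $\overline J$ contains the dilations by $3$ and by $5$, and hence all positive dilations. So $\Sigma$ is a cone. Then \eqref{eq:nogap} forces $\epsilon=1$ on $\mathcal T$ and $\Sigma\cup\{0\}=\mathcal T^\perp$.

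By \eqref{eq:stabilizer} again, this subspace is preserved by every orthogonal map that fixes a given $\xi\in\Sigma$. It is therefore a line or all of $\R^d$.

We next show that $J$ is closed. Since $\overline J$ contains the dilations, $\widetilde J$ contains a strict contraction. After translating $z$, we may assume that its fixed point is $0$, so that it has the form $A_0=\lambda_0U_0$ with $\lambda_0<1$ and $U_0$ orthogonal. Let $Tx=Bx+t$ belong to $\widetilde J$. Along a sequence $n\to\infty$ with $U_0^n\to I$,
\[
A_0^nTA_0^{-n}x=U_0^nBU_0^{-n}x+A_0^nt\longrightarrow Bx .
\]
Thus $J=\widetilde J\cap\Gamma$, which is closed.

In particular, $\widetilde J$ contains all dilations about $0$. They are squares, so their sign is $1$. With the normalization $z(0)=0$, this means that $\lambda^{-1}z(\lambda x)=z(x)+\langle c_\lambda,x\rangle$ for some vectors $c_\lambda$. These vectors are bounded because $z$ is Lipschitz, and $c_{\lambda^n}=nc_\lambda$. Hence $c_\lambda=0$, and $z$ is positively homogeneous. Also, the group $\mathcal T$ is invariant under dilations, so it is a subspace. Two cases remain.
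\begin{itemize}
\item Suppose that $\mathcal T=w^\perp$ for a unit vector $w$. For $t\in\mathcal T$, the function $z(\cdot+t)-z$ is affine and bounded, hence constant, and this constant is linear in $t$. So $z$ is a homogeneous ridge function plus a linear function. Thus $z=c|\langle w,\cdot\rangle|$ in $\mathcal L_d$.
\item Suppose that $\mathcal T=\{0\}$. Then $J=\Gamma$ by \eqref{eq:stabilizer}. Every $U\in SO(d)$ is a square, so $z\circ U=z$ in $\mathcal L_d$. Averaging over $SO(d)$ gives $z=c|\cdot|$ in $\mathcal L_d$.
\end{itemize}

\paragraph{Step 6: There is only one orbit.}
If an extreme point $z_2$ lay outside $O(z,\Gamma)$, then $O(z,\Gamma)$ and $O(z_2,\Gamma)$ would be disjoint. By Lemma \ref{lem:smoothing}(2), this contradicts \eqref{eq:disjoint} with $W=\Gamma$. Hence $\ext K=O(z,\Gamma)$. The Krein--Milman theorem gives $K=|c|K_{\mathrm{ReLU}}$ or $K=|c|K_{\mathrm{rad}}$.

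\paragraph{Step 7: Sufficiency and affine invariance.}
Let $\Pi$ be the space of hyperplanes in the first case and $\R^d$ in the second, and let $z_\pi$ be the unit with parameter $\pi\in\Pi$. For $\phi\in\So$, the function $\pi\mapsto\langle z_\pi,\phi\rangle$ lies in $C_0(\Pi)$. Hence synthesis maps the unit ball of $\M(\Pi)$ onto $K_{\mathrm{ReLU}}$, respectively onto $K_{\mathrm{rad}}$.

These functions are dense in $C_0(\Pi)$. To see this, note that $\So(\R^n)$ is dense in $C_0(\R^n)$, because a finite measure whose Fourier transform vanishes away from the origin is zero. In the ridge case, \eqref{eq:range} and the identity $|\cdot|*\psi''=2\psi$ produce all functions $\alpha(w)\psi(b)+\alpha(-w)\psi(-b)$ with $\alpha$ smooth and $\psi\in\So(\R)$. In the radial case, the Fourier transform of $|x|$ is a nonzero multiple of $|\xi|^{-d-1}$ away from the origin, so we obtain all of $\So$.

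Synthesis is therefore injective on $\M(\Pi)$. Its inverse, pushed forward by $\pi\mapsto z_\pi$, is a linear isometric inversion. This property is unaffected by a factor $c$.

Finally, the elements of $K_{\mathrm{rad}}$ have Fourier transforms that are continuous away from the origin. Thus $K_{\mathrm{rad}}$ does not contain $|x_1|$, which is the composition of $|x|$ with a projection. So $K_{\mathrm{rad}}$ is not affinely invariant.
\end{proof}

\begin{remark}[Role of the Invariance Assumptions]
Theorem \ref{th:classification} is compatible with the results of \cite{dus}. There the inner weights are confined to the unit sphere and the biases are penalized, so the cost is not similarity-invariant. The radial architecture shows that similarity invariance alone does not force the units of an optimal linear formula to be ridge functions.
\end{remark}

\appendix
\section{Standard Theorems of Functional Analysis}\label{sec:appendix}

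\begin{theorem}[Invariant Means, \cite{greenleaf}]\label{th:mean}
Every solvable group $G$, taken with the discrete topology, has a left-invariant mean. This is a positive linear functional $\mathfrak m$ on $\ell^\infty(G)$, invariant under left translations, with $\mathfrak m(1)=1$.
\end{theorem}

If $Y$ is compact and $(\mu_g)_{g\in G}$ is bounded in $\M(Y)$, then $\mathfrak m_g[\mu_g]$ denotes the measure $\Phi\mapsto\mathfrak m(g\mapsto\int\Phi\,d\mu_g)$, $\Phi\in C(Y)$. Its norm is at most $\sup_g\|\mu_g\|_\TV$.

\begin{theorem}[{Dunford--Pettis Representation, \cite[Section VI.8]{ds}}]\label{th:kernel}
Let $m$ be a finite positive measure, let $Y$ be a compact metric space, and let $L:L^1(m)\to\M(Y)$ be a linear contraction. There is a weak-$*$ measurable family $\nu_z\in\M(Y)$ with $\|\nu_z\|_\TV\le1$ such that $L\varphi=\int\varphi(z)\nu_z\,dm(z)$ in the weak-$*$ sense.
\end{theorem}

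\begin{theorem}[{Extreme Points, \cite[Section 1]{phelps}}]\label{th:extreme}
Let $K$ be a metrizable compact convex subset of a locally convex space. Then $\ext K$ is a Borel set, and $K$ is its closed convex hull. The only probability measure on $K$ with barycenter $z\in\ext K$ is $\delta_z$.
\end{theorem}

\begin{lemma}[Frequency Cutoffs of de la Vall\'ee Poussin Type]\label{lem:cutoff}
For every compact set $E\subset\{\xi\in\R^d\mid\xi_d\ne0\}$ and every $\varepsilon>0$, there is an even $\psi\in V$ with $\widehat\psi=1$ on $E$ and $\|\psi\|_{L^1}\le2+\varepsilon$.
\end{lemma}

\begin{proof}
Let $B_r$ be the centered ball of radius $r$ in $\R^n$. The function $|B_r|^{-1}\mathbf 1_{B_r}*\mathbf 1_{B_{r+2}}$ equals $1$ on $B_2$. By the Cauchy--Schwarz inequality and Plancherel's identity, its inverse Fourier transform has $L^1$ norm at most $(1+2/r)^{n/2}$. Convolving the function with a smooth even probability density supported in $B_1$ does not increase this norm.

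For each $\delta>0$, we thus obtain an even $k_n\in\mathcal S(\R^n)$ with $\widehat{k_n}\in C_c^\infty(\R^n)$, $\widehat{k_n}=1$ on $B_1$ and $\|k_n\|_{L^1}\le1+\delta$. For large $R$, the formula
\[
\widehat\psi(\xi)=\widehat{k_d}(\xi/R)\big(1-\widehat{k_1}(R\xi_d)\big)
\]
defines an even $\psi\in V$ with $\widehat\psi=1$ on $E$ and $\|\psi\|_{L^1}\le(1+\delta)(2+\delta)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{barron} A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory} 39 (1993), 930--945.

\bibitem{bartolucci} F. Bartolucci, E. De Vito, L. Rosasco and S. Vigogna. Understanding neural networks with reproducing kernel Banach spaces. \emph{Appl. Comput. Harmon. Anal.} 62 (2023), 194--236.

\bibitem{candes} E. J. Cand\`es. Harmonic analysis of neural networks. \emph{Appl. Comput. Harmon. Anal.} 6 (1999), 197--218.

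\bibitem{duchon} J. Duchon. Splines minimizing rotation-invariant semi-norms in Sobolev spaces. In \emph{Constructive Theory of Functions of Several Variables}, Lecture Notes in Math. 571, Springer, 1977, 85--100.

\bibitem{ds} N. Dunford and J. T. Schwartz. \emph{Linear Operators, Part I}. Interscience, 1958.

\bibitem{dus} M. Dus. Linear inversion and Radon measure representations for infinite-width neural networks with singular activations. arXiv:2607.29258, 2026.

\bibitem{ew} W. E and S. Wojtowytsch. On the Banach spaces associated with multi-layer ReLU networks: function representation, approximation theory and gradient descent dynamics. \emph{CSIAM Trans. Appl. Math.} 1 (2020), 387--440.

\bibitem{greenleaf} F. P. Greenleaf. \emph{Invariant Means on Topological Groups and Their Applications}. Van Nostrand, 1969.

\bibitem{lazar} A. J. Lazar. The unit ball in conjugate $L_1$ spaces. \emph{Duke Math. J.} 39 (1972), 1--8.

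\bibitem{lindenstrauss} J. Lindenstrauss. On nonlinear projections in Banach spaces. \emph{Michigan Math. J.} 11 (1964), 263--287.

\bibitem{mautner} F. I. Mautner. Geodesic flows on symmetric Riemann spaces. \emph{Ann. of Math.} 65 (1957), 416--431.

\bibitem{murata} N. Murata. An integral representation of functions using three-layered networks and their approximation bounds. \emph{Neural Networks} 9 (1996), 947--956.

\bibitem{nakhleh} J. Nakhleh and R. D. Nowak. Deep neural variation spaces: a unifying perspective on depth and complexity. arXiv:2607.05546, 2026.

\bibitem{ongie} G. Ongie, R. Willett, D. Soudry and N. Srebro. A function space view of bounded norm infinite width ReLU nets: the multivariate case. \emph{International Conference on Learning Representations}, 2020.

\bibitem{parhi} R. Parhi and R. D. Nowak. Banach space representer theorems for neural networks and ridge splines. \emph{J. Mach. Learn. Res.} 22 (2021). arXiv:2006.05626.

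\bibitem{minimax} R. Parhi and R. D. Nowak. Near-minimax optimal estimation with shallow ReLU neural networks. \emph{IEEE Trans. Inform. Theory} 69 (2023). arXiv:2109.08844.

\bibitem{phelps} R. R. Phelps. \emph{Lectures on Choquet's Theorem}, second edition. Lecture Notes in Math. 1757, Springer, 2001.

\bibitem{rosenthal} H. P. Rosenthal. Projections onto translation-invariant subspaces of $L^p(G)$. \emph{Mem. Amer. Math. Soc.} 63 (1966).

\bibitem{rudin} W. Rudin. Projections on invariant subspaces. \emph{Proc. Amer. Math. Soc.} 13 (1962), 429--432.

\bibitem{deepridgelet} S. Sonoda, Y. Hashimoto, I. Ishikawa and M. Ikeda. Deep ridgelet transform and unified universality theorem for deep and shallow joint-group-equivariant machines. \emph{International Conference on Machine Learning}, 2025. arXiv:2405.13682.

\bibitem{ghosts} S. Sonoda, I. Ishikawa and M. Ikeda. Ghosts in neural networks: existence, structure and role of infinite-dimensional null space. arXiv:2106.04770, version of July 2026.

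\bibitem{sonodamurata} S. Sonoda and N. Murata. Neural network with unbounded activation functions is universal approximator. \emph{Appl. Comput. Harmon. Anal.} 43 (2017), 233--268.

\bibitem{ufw} M. Unser, J. Fageot and J. P. Ward. Splines are universal solutions of linear inverse problems with generalized TV regularization. \emph{SIAM Rev.} 59 (2017), 769--793.

\end{thebibliography}

\end{document}
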